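# The Number of Predictions Needed for Variance Reduction in Longitudinal Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

One scalar prediction per user gives optimal variance reduction for one metric (Najmi and Keselman, 2026). An experiment lasting $L$ days is read through many metrics, such as daily effects, running averages and trends. This paper determines how many predictions are needed to serve all of them at once, each with efficiency at least $1-\epsilon$. When responses are driven by a hidden reversible Markov chain, the worst-case number is $\pi^{-2}m(\epsilon)\log L+O(\log\log L)$, where $m(\epsilon)\approx\log(4/\epsilon)$. For example, six predictions give 95% efficiency for a year of daily data. For chains with bounded memory, the number is found exactly. The logarithmic order persists for irreversible chains under a sector condition. In the reversible case, we also show that covariates can remove at most half the variance of a trend estimate.

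## 1 Framing

Each unit contributes an iid tuple $(X,Y(0),Y(1))$. The covariates $X$ are unaffected by treatment. The vector $Y(w)$ holds the responses on days $t=0,\dots,L-1$ under arm $w$, and has mean $\mu_w$. A fraction $\gamma$ of the $n$ units is randomized to treatment. A *metric* is any differentiable function $f(\mu_1,\mu_0)$.

Najmi and Keselman (2026) adjust a metric using a square-integrable prediction $g(X)\in\mathbb R^q$. Their estimator is $h(\overline Y_1,\overline Y_0,\overline G_1,\overline G_0)$, where the bars denote arm averages of $Y$ and $g(X)$, and $h$ is differentiable with $h(y_1,y_0,c,c)=f(y_1,y_0)$. Put
$$W_1=(\nabla_1f)^TY(1),\qquad W_0=-(\nabla_0f)^TY(0),$$
with gradients taken at $(\mu_1,\mu_0)$. By their Lemma 1 and Theorem 3, the Delta Method variance is
$$\frac{\operatorname{Var}(W_1-v^Tg)}{\gamma}+\frac{\operatorname{Var}(W_0-v^Tg)}{1-\gamma}=V^*+\frac{\operatorname{Var}(g^*-v^Tg)}{\gamma(1-\gamma)}.\tag{1}$$
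Here $v$ is the derivative of $h$ in its last argument, $g^*=(1-\gamma)\mathbb E[W_1|X]+\gamma\,\mathbb E[W_0|X]$, and
$$V^*=\frac{\mathbb E\operatorname{Var}(W_1|X)}{\gamma}+\frac{\mathbb E\operatorname{Var}(W_0|X)}{1-\gamma}+\operatorname{Var}\mathbb E[W_1-W_0|X].\tag{2}$$
Every $v$ arises from some $h$. We write $V(g)$ for the minimum of (1) over $v$.

The optimum $V^*$ is reached by the scalar $g^*$, but $g^*$ depends on the metric. In discussing trends, those authors offer two options: fit one model for each day, or fix the trend weights and fit a single model for them. The first serves every metric and takes $L$ models. The second takes one model and serves one metric. **We ask how few predictions can serve every metric.**

The answer depends on how users behave over time. We give each unit a hidden state $S_0,S_1,\dots$, which is a stationary Markov chain with invariant law $\nu$ and transition operator $P\psi(s)=\mathbb E[\psi(S_1)|S_0=s]$ on $L^2(\nu)$. The state space may be arbitrarily large. The covariates are unrestricted, except that $X$ is independent of $S_1,S_2,\dots$ given $S_0$. A mean-zero *signal* $\phi\in L^2(\nu)$ defines $U_t=\phi(S_t)$ and $U=(U_0,\dots,U_{L-1})^T$. We call $(P,\phi,X)$ a *population*. Responses take the form
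$$Y(w)=\mu_w+\Theta_wU+e_w,\tag{3}$$
where $\Theta_w$ is any constant matrix and the noise $e_w$ has finite variance and mean zero given $X$ and the states. This allows calendar effects, and additive or multiplicative treatment effects with any time profile. Section 4 treats several signals, as well as treatments that change the dynamics.

**Definition.** Let $0<\epsilon<1$. A prediction $g$ is *$\epsilon$-efficient* for a population if $(1-\epsilon)V(g)\le V^*$ for every metric, every $\gamma$ and all responses of the form (3).

Thus one $g$ must work before the metric, the allocation or the effect is known.

We call a population *reversible* if $P$ is self-adjoint and its spectrum lies in $[0,1]$. Any reversible continuous-time process observed once a day qualifies. Our counts involve the Grötzsch function
$$m(x)=\frac\pi2\,\frac{\mathrm K(\sqrt{1-x^2})}{\mathrm K(x)},$$
where $\mathrm K$ is the complete elliptic integral of the first kind. On $(0,1)$ this function is smooth and strictly decreasing, with $\log(1/x)<m(x)<\log(4/x)$. Also $m(1)=0$.

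## 2 Bounded memory

We begin with the case that has an exact answer. A reversible population has *memory* $\tau>1$ if the spectrum of $P$ lies in $[0,r]\cup\{1\}$, where $r=(\tau-1)/(\tau+1)$. In other words, each component of behavior is either permanent or has integrated autocorrelation time at most $\tau$ days.

Identify a *contrast* $a\in\mathbb R^L$ with the polynomial $A(z)=\sum_ta_tz^t$. Then $\mathbb E[a^TU|S_0]=(A(P)\phi)(S_0)$. The total, predictable and residual variances of the contrast are
$$\Sigma(A)=\operatorname{Var}(a^TU),\qquad H(A)=\|A(P)\phi\|^2,\qquad R(A)=\Sigma(A)-H(A).$$
All three are nonnegative quadratic forms. The next two lemmas hold for every population, reversible or not.

**Lemma 1.**

(i) *Suppose $H\le\epsilon\Sigma$ on a subspace $\mathcal K$ of contrasts of codimension at most $q$. Then there are contrasts $u_1,\dots,u_q$, not depending on $X$, such that $g_j(X)=\mathbb E[u_j^TU|X]$ is $\epsilon$-efficient.*

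(ii) *Suppose $X=S_0$ and $H>\epsilon\Sigma$ at every nonzero point of a subspace of dimension $q+1$. Then no $g$ with $q$ components is $\epsilon$-efficient.*

*Proof.* (i) Take $q$ contrasts that span $\mathbb R^L$ together with $\mathcal K$. From each, subtract an $R$-orthogonal projection onto $\mathcal K$, and call the results $u_j$. Every contrast can be written $a=\sum_jv_ju_j+a'$ with $a'\in\mathcal K$ and $R(A')\le R(A)$. Conditional expectation given $X$ factors through $S_0$, so
$$\operatorname{Var}\big(\mathbb E[a^TU|X]-v^Tg\big)\le H(A')\le\frac{\epsilon}{1-\epsilon}R(A)\le\frac{\epsilon}{1-\epsilon}\mathbb E\operatorname{Var}(a^TU|X).\tag{4}$$

By (3), each $W_w$ is a constant plus a contrast of $U$ plus noise. Hence there is a vector $v_w$ such that $d_w=\mathbb E[W_w|X]-v_w^Tg$ satisfies
$$\operatorname{Var}d_w\le\frac{\epsilon}{1-\epsilon}\mathbb E\operatorname{Var}(W_w|X).$$
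Take $v=(1-\gamma)v_1+\gamma v_0$ in (1). By convexity and (2),
$$V(g)-V^*\le\frac{\operatorname{Var}((1-\gamma)d_1+\gamma d_0)}{\gamma(1-\gamma)}\le\frac{\operatorname{Var}d_1}{\gamma}+\frac{\operatorname{Var}d_0}{1-\gamma}\le\frac{\epsilon}{1-\epsilon}V^*.$$

(ii) Some nonzero $a$ in the subspace satisfies the $q$ linear equations $\operatorname{Cov}(a^TU,g_j)=0$. Take $Y(0)=Y(1)=U$ and $f=a^T(\mu_1-\mu_0)$. Then $\gamma(1-\gamma)V(g)=\Sigma(A)$, whereas $\gamma(1-\gamma)V^*=R(A)<(1-\epsilon)\Sigma(A)$. ∎

We therefore look for a large space of contrasts that are nearly unpredictable. Given points $x_1,\dots,x_q\in(-1,1)$, possibly repeated, define
$$B(z)=\prod_{k=1}^q\frac{z-x_k}{1-x_kz}.$$

**Lemma 2.** *If $\prod_k(z-x_k)$ divides $A$, then $\tilde A=A/B$ is a contrast with $\Sigma(\tilde A)=\Sigma(A)$. Consequently $A(P)\phi=B(P)\eta$, where $\eta=\tilde A(P)\phi$ satisfies $\|\eta\|^2\le\Sigma(A)$.*

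*Proof.* Write $A(z)=(z-x_1)\sum_tb_tz^t$, and put $\xi=\sum_tb_tU_t$ and $\xi'=\sum_tb_tU_{t+1}$. Replacing the factor $z-x_1$ by $1-x_1z$ changes $a^TU$ from $\xi'-x_1\xi$ to $\xi-x_1\xi'$. These have equal variance, because $\operatorname{Var}\xi=\operatorname{Var}\xi'$ by stationarity. Repeat for the other factors. Finally, $\|\eta\|^2=H(\tilde A)\le\Sigma(\tilde A)$. ∎

The points should make $B$ small on $[0,r]$. The substitution $y=(1+z)/(1-z)$ turns this into Zolotarev's problem on $[1,\tau]$, whose solution we quote (Akhiezer, 1990, §§50–51; Beckermann and Townsend, 2017, Section 3 and equation (3.5)). For each $q\ge0$ there are points
$$0\le\lambda_0<x_1<\lambda_1<\dots<x_q<\lambda_q\le r$$
and a number $Z_q$ such that
$$\max_{[0,r]}B^2=B(\lambda_0)^2=\dots=B(\lambda_q)^2=Z_q,\qquad m(Z_q)=\frac{\pi^2q}{m(1/\tau)}.\tag{5}$$

The same points also generate the hardest population. In the next lemma, contrasts may be infinite summable sequences.

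**Lemma 3.** *Take the points in (5), and put $Q(z)=\prod_k(1-x_kz)$. Let $\mathcal A$ be the $(q+1)$-dimensional space of functions $M/Q$, where $M$ is a real polynomial of degree at most $q$. There is a finite-state population with memory $\tau$ and $X=S_0$ such that*
$$H(A)\ge Z_q\,\Sigma(A)\qquad\text{for all }A\in\mathcal A.$$
*In this population, every summable contrast satisfies*
$$\tau^{-1}\|\phi\|^2\sum_ta_t^2\le\Sigma(A)\le\tau\|\phi\|^2\sum_ta_t^2.\tag{6}$$

*Proof.* Define
$$Q^*(z)=\prod_{k=1}^q(z-x_k),\quad \Lambda(z)=\prod_{j=0}^q(1-\lambda_jz),\quad \Lambda^*(z)=\prod_{j=0}^q(z-\lambda_j),\quad F=\frac{QQ^*}{\Lambda\Lambda^*}.$$
The poles of $F$ in the unit disc are the $\lambda_j$, with residues
$$\omega_j=\frac{Q(\lambda_j)}{\Lambda(\lambda_j)}\cdot\frac{\prod_k(\lambda_j-x_k)}{\prod_{i\ne j}(\lambda_j-\lambda_i)}.$$
By interlacing, each of the last two products has $q-j$ negative factors. Hence $\omega_j>0$.

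Let the state consist of independent symmetric $\pm1$ chains $\xi_0,\dots,\xi_q$ with lag-one correlations $\lambda_0,\dots,\lambda_q$, and let $\phi=\sum_j\sqrt{\omega_j}\,\xi_j$. The eigenvalues of $P$ are the products of subsets of the $\lambda_j$, so the memory is $\tau$. We have
$$H(A)=\sum_j\omega_jA(\lambda_j)^2.$$
The autocovariance at lag $t\ge0$ is $\sum_j\omega_j\lambda_j^t$. Its spectral density is $\sum_j\omega_j(1-\lambda_j^2)/|1-\lambda_je^{i\theta}|^2$, which lies between $\|\phi\|^2/\tau$ and $\tau\|\phi\|^2$. This proves (6).

By the residue theorem, the autocovariance also equals $\frac1{2\pi i}\oint z^tF(z)\,dz$, taken over the unit circle. On that circle $zF(z)=|Q(z)/\Lambda(z)|^2$, so this is a second expression for the spectral density. Therefore
$$\Sigma(A)=\frac1{2\pi i}\oint A(z)A(1/z)F(z)\,dz.$$

For $A=M/Q$, define $A^\sharp(z)=z^qM(1/z)/Q(z)$. Then $A^\sharp\in\mathcal A$ and
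$$A(1/z)=A^\sharp(z)/B(z).\tag{7}$$
In particular $|A^\sharp|=|A|$ on the circle, so $\Sigma(A^\sharp)=\Sigma(A)$. The integrand is $M(z)z^qM(1/z)/(\Lambda\Lambda^*)$, whose only possible poles in the disc are the $\lambda_j$. Taking residues and applying (5) and Cauchy–Schwarz,
$$\Sigma(A)=\sum_j\omega_j\frac{A(\lambda_j)A^\sharp(\lambda_j)}{B(\lambda_j)}\le\sqrt{\frac{H(A)H(A^\sharp)}{Z_q}}\le\sqrt{\frac{H(A)\Sigma(A)}{Z_q}}.$$
Squaring gives the claim. ∎

**Theorem 1.** *The smallest number of predictions that is $\epsilon$-efficient, for a suitable choice of $g$, in every population with memory $\tau$ and at every horizon is exactly*
$$1+\left\lceil\frac{m(\epsilon)\,m(1/\tau)}{\pi^2}\right\rceil.$$

*Proof.* By (5), the ceiling is the least $q$ with $Z_q\le\epsilon$. It is enough to show that $q+1$ predictions suffice when $Z_q\le\epsilon$, and can fail when $Z_q>\epsilon$.

Suppose $Z_q\le\epsilon$. Let $\mathcal K$ consist of the contrasts divisible by $(z-1)\prod_k(z-x_k)$, which has codimension at most $q+1$. For $A\in\mathcal K$ we have $\tilde A(1)=0$ in Lemma 2, so $\eta$ lies in the spectral subspace of $[0,r]$. Thus $H(A)=\|B(P)\eta\|^2\le Z_q\Sigma(A)$, and Lemma 1(i) applies.

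Suppose $Z_q>\epsilon$. To the state and the signal in Lemma 3, add an independent random sign that never changes. This adds $A(1)^2$ to both forms. For $(A,b)\in\mathcal A\times\mathbb R$, form a contrast of length $L$ by truncating the power series of $A$ and adding $b/L$ to each coefficient. By (6), as $L\to\infty$ its predictable and total variances converge to
$$H(A)+(A(1)+b)^2\qquad\text{and}\qquad\Sigma(A)+(A(1)+b)^2,$$
where $H$ and $\Sigma$ are the forms of Lemma 3. The second limit is positive definite on the $(q+2)$-dimensional space $\mathcal A\times\mathbb R$, and the first is at least $Z_q$ times the second. For large $L$, these contrasts therefore form a $(q+2)$-dimensional space on which Lemma 1(ii) applies. ∎

Three features of this result deserve comment:

- With $q+1$ predictions, the worst-case efficiency is exactly $1-Z_q$. One prediction goes to permanent differences between users, and the others cover the range of time scales.
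- The size of the state space and the dimension of $X$ play no role.
- The lower bound allows nonlinear $g$, any $h$, and full knowledge of the population.

### 2.1 Algorithm: a shared set of predictions

Let $c(t)=\operatorname{Cov}(U_0,U_t)$. In a reversible population, $\Sigma$ has matrix $[c(|s-t|)]$ and $H$ has matrix $[c(s+t)]$. The prediction targets can therefore be found without identifying the hidden state. Noise that is iid across days can be counted as part of the state.

1. Estimate $c(0),\dots,c(2L-2)$ from historical responses, after removing daily means.
2. Compute the $q$ leading generalized eigenvectors $u_1,\dots,u_q$ of $(H,\Sigma)$.
3. For each $j$, train a model $g_j$ to predict $u_j^TU$ from $X$.
4. For any metric, regress the plug-in values of $W_w$ on $g$ within arm $w$ to obtain coefficients $v_w$.
5. Report $f(\overline Y_1,\overline Y_0)-v^T(\overline G_1-\overline G_0)$, with $v=(1-\gamma)v_1+\gamma v_0$.

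The leading eigenvectors are $R$-orthogonal to the span $\mathcal K$ of the remaining eigenvectors and the null vectors of $\Sigma$. By the Courant–Fischer theorem, $H\le\epsilon\Sigma$ on $\mathcal K$ whenever this holds on some subspace of codimension $q$. With exact autocovariances and conditional means, the algorithm thus meets the upper bounds of Theorem 1 and of Theorem 2 below.

## 3 Generalization

Users may change on arbitrarily slow time scales, so we now drop the bound on memory. The idea is that a component much slower than the experiment behaves like a permanent one. To make this precise, define the one-step variance
$$\mathcal D(\psi)=\|\psi\|^2-\|P\psi\|^2=\mathbb E\operatorname{Var}(\psi(S_1)|S_0).$$

**Lemma 4.** *In any population, if $A(1)=0$, then $A(P)\phi=(I-P)\chi$ for some $\chi$ with $\mathcal D(\chi)\le L\,R(A)$. The function $\chi$ is a polynomial in $P$ applied to $\phi$.*

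*Proof.* Put $\psi_t=\sum_{s\ge t}a_sP^{s-t}\phi$, so that $\psi_0=A(P)\phi$ and $\psi_L=0$. The martingale $\mathbb E[a^TU|S_0,\dots,S_t]$ has increments $\psi_t(S_t)-P\psi_t(S_{t-1})$. Hence
$$R(A)=\sum_{t=1}^{L-1}\mathcal D(\psi_t).$$
Summing $\psi_t-P\psi_{t+1}=a_t\phi$ over $t=0,\dots,L-1$ gives $\psi_0=(I-P)\chi$, with $\chi=-\sum_{t\ge1}\psi_t$. Since $\mathcal D^{1/2}$ is a seminorm, Cauchy–Schwarz gives the bound. ∎

**Theorem 2.** *Let $N_L(\epsilon)$ be the smallest $q$ such that every reversible population has an $\epsilon$-efficient $g$ with $q$ components at horizon $L$. Then*
$$N_L(\epsilon)\le1+\left\lceil\frac{m(\epsilon)\,m(\epsilon/L)}{\pi^2}\right\rceil.\tag{8}$$
*For fixed $\epsilon$, as $L\to\infty$,*
$$N_L(\epsilon)=\frac{m(\epsilon)}{\pi^2}\log L+O(\log\log L).$$

*Proof.* For the upper bound, take $\tau=L/\epsilon$ and the least $q$ with $Z_q\le\epsilon$. Use the subspace $\mathcal K$ from Theorem 1. Split $\phi$ into its spectral parts on $[0,r]$ and $(r,1]$. Both $H$ and $\Sigma$ add over the two parts, so it suffices to prove $H\le\epsilon\Sigma$ on $\mathcal K$ for each.

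For the first part, this follows from Lemma 2. For the second, note that $(1-\lambda)^2\le(1-\lambda^2)/\tau$ on $(r,1]$. Lemma 4 then gives
$$H(A)=\|(I-P)\chi\|^2\le\frac{\mathcal D(\chi)}{\tau}\le\epsilon R(A)\le\epsilon\Sigma(A).$$
Lemma 1(i) proves (8).

For the lower bound, take $L$ large and set
$$\tau=\frac{L}{(\log L)^2},\qquad q=\left\lfloor\frac{m(\epsilon)\,m(1/\tau)}{\pi^2}\right\rfloor-1.$$
By (5), $m(Z_q)\le m(\epsilon)-\pi^2/m(1/\tau)$. Since $m$ is decreasing and locally Lipschitz, $Z_q\ge\epsilon+c_\epsilon/\log L$ for some $c_\epsilon>0$.

We use the population of Lemma 3, and must bound the effect of truncating $A\in\mathcal A$ to $L$ days. Put $\varrho=1+1/(\tau+1)$, so that $\varrho-1\le(1-x_k)/2$ for all $k$. On the circle $|z|=\varrho$, each factor of $B$ has modulus at most $(\varrho-x_k)/(1-x_k\varrho)\le3$. By (7), $A(z)=B(z)A^\sharp(1/z)$. Parseval's identity therefore gives
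$$\sum_ta_t^2\varrho^{2t}\le9^q\sum_ta_t^2.$$
Let $A_L$ be the truncation. By (6),
$$\Sigma(A-A_L)\le\beta^2\Sigma(A),\qquad\beta=\tau\,3^q\varrho^{-L}.$$
Here $q=O(\log L)$ and $L\log\varrho\sim(\log L)^2$, so $\beta\le1/L$ for large $L$. Using $H\le\Sigma$ and the triangle inequality, every nonzero $A\in\mathcal A$ satisfies
$$\sqrt{\frac{H(A_L)}{\Sigma(A_L)}}\ge\frac{\sqrt{Z_q}-\beta}{1+\beta}>\sqrt\epsilon.$$
Truncation is injective on $\mathcal A$ because $\beta<1$. Lemma 1(ii) now gives $N_L(\epsilon)\ge q+1$. The asymptotic formula follows from this bound, (8), and $m(x)=\log(1/x)+O(1)$. ∎

### 3.1 Irreversible behavior

Some condition on $P$ is necessary. Suppose the responses are independent coin flips and the state lists the next $L$ of them. Then $H=\Sigma$, and all $L$ predictions are needed.

However, exact reversibility is not needed for a logarithmic count. It suffices that, for some $\kappa\ge1$ and all real $\psi,\chi\in L^2(\nu)$,
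$$|\langle\psi,(I-P)\chi\rangle|\le\kappa\sqrt{\mathcal D(\psi)\mathcal D(\chi)}.\tag{9}$$
Reversible populations satisfy (9) with $\kappa=1$. For a lazy chain, $\mathcal D(\psi)\ge\langle\psi,(I-P)\psi\rangle$, so (9) follows from the usual sector condition (see Komorowski et al., 2012). This covers lazy chains in which users move around cycles of bounded length, such as active, bored, lapsed and active again.

**Theorem 3.** *Every population satisfying (9) has an $\epsilon$-efficient $g$ with at most*
$$1+\left\lceil\tfrac94\kappa\log(25/\epsilon)\right\rceil\left\lceil\log_4\!\big(40\kappa^3L\epsilon^{-3/2}\big)\right\rceil$$
*components.*

*Proof.* Call the two ceilings $i_0$ and $j_0$. Let $B$ have a zero of multiplicity $i_0$ at each point $(1-y_j)/(1+y_j)$, where $y_j=\kappa4^{-j}$ for $0\le j<j_0$. Let $\mathcal K$ consist of the contrasts that vanish at $1$ and at these zeros, counted with multiplicity. By Lemma 1(i), it suffices to show $H\le\epsilon\Sigma$ on $\mathcal K$.

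Fix $A\in\mathcal K$. Lemmas 2 and 4 give $\psi:=A(P)\phi=B(P)\eta=(I-P)\chi$. Put $s=\epsilon/(2\kappa^2L)$ and $J(z)=(1-z)/(s+1-z)$. Then
$$\psi=J(P)B(P)\eta+su,\qquad u=((1+s)I-P)^{-1}\psi.$$
We show that each term has norm at most $\frac12\sqrt{\epsilon\Sigma(A)}$.

For the second term, (9) gives
$$s\|u\|^2+\langle u,(I-P)u\rangle=\langle u,(I-P)\chi\rangle\le\tfrac12\mathcal D(u)+\tfrac12\kappa^2\mathcal D(\chi).$$
Since $\mathcal D(u)=2\langle u,(I-P)u\rangle-\|(I-P)u\|^2$, we obtain
$$\|su\|^2\le\tfrac12s\kappa^2L\,R(A)\le\tfrac14\epsilon\Sigma(A).$$

For the first term, we use the theorem of Crouzeix and Palencia (2017). It states that a rational function of a Hilbert space operator has norm at most $1+\sqrt2$ times its supremum on the numerical range, provided it has no poles on the closure of that range.

Inequality (9) extends to complex functions with the same constant. A unit vector $\varphi$ with $\langle P\varphi,\varphi\rangle=z$ has $\mathcal D(\varphi)\le1-|z|^2$. Hence the numerical range lies in
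$$\Omega=\{z:|1-z|\le\kappa(1-|z|^2)\}.$$
As $(1+\sqrt2)/5<1/2$, it remains to show that $|JB|\le\sqrt\epsilon/5$ on $\Omega$.

On the unit disc, $|B|\le1$ and $|J(z)|\le\min(1,|1-z|/s)$. This settles the case $|1-z|\le s\sqrt\epsilon/5$. At any other $z\in\Omega$, the number $\zeta=(1-z)/(1+z)$ satisfies
$$s\sqrt\epsilon/10\le|\zeta|\le2\kappa,\qquad\operatorname{Re}\zeta=\frac{1-|z|^2}{|1+z|^2}\ge\frac{|\zeta|}{2\kappa}.$$
By the choice of $j_0$, some $y_j$ is within a factor of two of $|\zeta|$. The corresponding factor of $B$ has squared modulus
$$\left|\frac{y_j-\zeta}{y_j+\zeta}\right|^2=1-\frac{4y_j\operatorname{Re}\zeta}{|y_j+\zeta|^2}\le1-\frac4{9\kappa}.$$
This factor occurs $i_0$ times, so $|B(z)|^2\le\epsilon/25$. ∎

## 4 Applications

### 4.1 Ratio metrics, weekly patterns and heterogeneous effects

Let the signal be a vector $(\phi_1,\dots,\phi_p)$, so that $U$ has $pL$ entries in (3). Two signals can represent the numerator and denominator of a ratio, or a baseline and a treatment effect that depends on the state. Seven can represent a user's own day-of-week pattern.

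**Corollary 1.** *With $p$ signals, the counts in Theorems 1–3 hold after multiplication by $p$. In particular, the count in Theorem 1 remains exact.*

*Proof.* A contrast is now a list of $p$ polynomials. Impose the divisibility conditions on each one, which multiplies the codimension by $p$. The proofs of Lemmas 2 and 4 hold with $b_t^T\phi$ and $a_t^T\phi$ in place of $b_t\phi$ and $a_t\phi$, and the rest of each upper bound is unchanged. For the lower bounds, take $p$ independent copies of the hard population. The forms become direct sums, so the dimension in Lemma 1(ii) is multiplied by $p$. ∎

### 4.2 Treatments that change the dynamics

A novelty effect may arise because treated users drift toward a new equilibrium. Suppose the state starts from $S_0\sim\nu$ and then, in arm $w$, follows an operator $P_w$ with invariant law $\nu_w$. The responses in each arm are affine in that arm's signal, up to noise, as in (3).

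**Corollary 2.** *Suppose each $P_w$ is reversible in the sense of Section 1, and $C^{-1}\le d\nu/d\nu_w\le C$. Then an $\epsilon$-efficient $g$ exists whose size is twice the bound (8), evaluated at $\epsilon/C^2$.*

*Proof.* Construct targets for each arm from its stationary chain, at level $\epsilon/C^2$, and let $g$ contain the predictions for both arms. Change the law of $S_0$ from $\nu_w$ to $\nu$. This multiplies $\mathbb E(\mathbb E[a'^TU|S_0])^2$ by at most $C$, and $\mathbb E\operatorname{Var}(a^TU|S_0)$ by at least $1/C$. Thus the outer inequality of (4) holds in each arm at level $\epsilon$, and the proof of Lemma 1(i) finishes as before. ∎

### 4.3 The plot of daily effects

One might suspect that only unusual contrasts force the logarithm. In fact, the single-day effects already force it. We do not optimize the constants here.

**Proposition 1.** *If $L>100^{2k+1}$, there is a reversible population in which 95% efficiency for all single-day additive effects requires at least $k/3$ predictions.*

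*Proof.* Take independent symmetric $\pm1$ chains $\xi_1,\dots,\xi_k$ with lag-one correlations $\lambda_i=\exp(-100^{-2i})$. Let $\phi=\sum_i2^i\xi_i$, $X=S_0$ and $Y(0)=Y(1)=U$. Consider the days $t_j=100^{2j-1}$ for $1\le j\le k+1$.

For $i\ge j$ we have $1-\lambda_i^{t_j}\le100^{-2(i-j)-1}$, and for $i<j$ we have $\lambda_i^{t_j}\le1/100$. Summing geometric series gives
$$\Big\|P^{t_j}\phi-\sum_{i\ge j}2^i\xi_i\Big\|\le0.03\cdot2^j,\qquad R(z^{t_j})=\sum_i4^i(1-\lambda_i^{2t_j})\le4^j.$$
By (1), efficiency of 95% on day $t_j$ puts $P^{t_j}\phi$ within distance $2^j/\sqrt{19}$ of the span of the centered predictions. Subtracting the expressions for $j$ and $j+1$ puts $\xi_j$ within distance $3(19^{-1/2}+0.03)<0.8$ of that span.

Each of the $k$ orthonormal variables $\xi_j$ therefore has a projection of squared norm greater than $1/3$. These squared norms sum to at most the dimension of the span. ∎

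### 4.4 Trend estimation

Call a contrast *odd* if $a_{L-1-t}=-a_t$. The least squares slope is odd, as is the difference between the two halves of an experiment. Covariates can remove nearly all the variance of an average, but they cannot do so for an odd contrast.

**Proposition 2.** *In a reversible population, every odd contrast satisfies $H(A)\le\frac12\Sigma(A)$. The constant cannot be improved.*

*Proof.* Let $\psi=A(P)\phi$. Reversibility and oddness give $\mathbb E[a^TU|S_{L-1}]=-\psi(S_{L-1})$. Hence $\Delta=\psi(S_0)-\psi(S_{L-1})$ satisfies
$$\operatorname{Cov}(a^TU,\Delta)=2H(A),\qquad\operatorname{Var}\Delta=2H(A)-2\langle\psi,P^{L-1}\psi\rangle\le2H(A).$$
Cauchy–Schwarz gives the bound. Equality holds for the last day minus the first when the states are iid. ∎

Take additive effects, so that $\Theta_0=\Theta_1=I$. By (1), adjustment lowers the variance of $a^T(\overline Y_1-\overline Y_0)$ by at most $H(A)/(\gamma(1-\gamma))$. No covariate can therefore remove more than half of it.

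For a particular contrast, the spectral theorem shows that the largest removable fraction is
$$\sup_{0\le\lambda<1}\ \frac{A(\lambda)^2}{\sum_{s,t}a_sa_t\lambda^{|s-t|}}.$$
For the least squares slope over 14 days, this is numerically about $0.34$. Such a limit is consistent with Haulk et al. (2026), who report that covariate adjustment of YouTube experiments sharpens the estimate of initial lift but not that of trend.

## 5 Practical considerations

### 5.1 How many models to train

Replacing $m(x)$ by $\log(4/x)$ in (8) gives the following sufficient numbers of predictions per signal.

| Horizon | 90% efficiency | 95% efficiency | 99% efficiency |
|---|---|---|---|
| 28 days | 4 | 5 | 7 |
| 90 days | 5 | 5 | 8 |
| 365 days | 5 | 6 | 9 |

These are worst-case figures. The eigenvalues in Section 2.1 may show that a given product needs fewer.

### 5.2 Scope of the guarantees

- The results count predictions, and assume that the autocovariances and conditional means are exact. If a fitted $\hat g$ replaces $g$, the standard deviation of $g^*-v^Tg$ in (1) grows by at most that of $v^T(\hat g-g)$.
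- The targets $u_j$ do not depend on the covariates, so adding a covariate does not change what should be predicted.
- Our lower bounds let $X$ reveal the state on the first day. If $X$ reveals only the previous day's state, restrict the hard subspaces to $a_0=0$ and relabel the days. The counts in Theorems 1 and 2 drop by at most one.
- If the Markov model is wrong, the adjusted estimator is still consistent. Only the efficiency guarantee is lost.

## 6 Comparison with other methods

CUPED (Deng et al., 2013) adjusts with pre-experiment values of the response. Najmi and Keselman (2026) identify the optimal prediction for a general metric, and we rely on their variance formula throughout. Chihara et al. (2026) improve longitudinal effect estimates by modeling how covariates evolve. Sadeghi et al. (2021) and Haulk et al. (2026) develop tests for effects that change over time. We know of no earlier bound, below the trivial $L$, on the number of predictions needed to serve every metric of a time course.

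The closest mathematical result is due to Beckermann and Townsend (2017). Using Zolotarev numbers, they show that a positive semidefinite Hankel matrix of size $L$ has an approximation of rank $O(\log L\log(1/\epsilon))$, with error at most $\epsilon$ times its spectral norm. Hazan et al. (2017) use related decay to learn symmetric linear systems, and Opmeer (2010) proves decay of Hankel singular values for analytic systems.

The Beckermann–Townsend bound applies to our matrix $H$, but it does not give an efficiency guarantee. When users differ greatly in their permanent levels, the norm of $H$ can be arbitrarily large compared with the variance of a trend. Theorems 1–3 instead bound the error of each contrast relative to that contrast's own optimal variance. Lemma 3 shows that, in this relative sense, the Zolotarev number is exactly the worst case, which is what yields the sharp constants.

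Several of our tools are classical. Lemma 1 adapts the canonical correlation approach to state reduction (Akaike, 1975; Desai and Pal, 1984). Reflecting zeros, as in Lemma 2, is the standard all-pass construction of filter theory, and Fisher and Micchelli (1980) use such products to determine widths of spaces of analytic functions. The proof of Proposition 2 uses forward and backward conditioning in the spirit of Lyons and Zheng (1988).
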